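# Stable allocation of emission permits under a tight cap for firms with Leontief technologies: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider firms that share a linear technology, pay a tax on emission permits and face a common cap, which is divided by the constrained equal awards ($CEA$) rule. Gutiérrez, Llorca, Sánchez-Soriano and Mosquera proved that the resulting game with externalities has a nonempty pessimistic core if the grand coalition demands more than the cap and any two individual demands add up to at least two equal shares of it. They also proved that the rule is incentive compatible when claimants use their permits in their own production. We deduce both results from one elementary observation about the rule, together with concavity and linear programming duality. The proof gives stability under a weaker condition. For three or more firms, this is the weakest possible condition on the individual demands and the cap.

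## 1 Introduction

A country that commits to a ceiling on greenhouse gas emissions has to divide it among its firms. The division can be undermined in two ways: firms may join forces to obtain better terms, and they may misstate their needs. Gutiérrez et al. (2018), hereafter GLSM, study both risks for $n$ firms with a common Leontief technology and a cap $r$. Each coalition $S$ has a demand $d_S$ for permits, which may be larger or smaller than the sum of its members' demands $d_i$.

Their main result has two parts, which we number as in the arXiv version of February 2024.

- **Stability** (Corollary 13). If the set $N$ of all firms has $d_N>r$, and $d_i+d_j\ge 2r/n$ for all $i,j$, then the game induced by the $CEA$ rule has a nonempty pessimistic core.
- **Incentive compatibility** (Theorem 18). When claimants earn the profit from producing with their own award, reporting the true demand is a dominant strategy under the $CEA$ rule.

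This paper addresses two questions:

a) Do these two facts have a short common explanation?

b) What does stability really require of the individual demands?

The answer to the first is Lemma 4, whose proof takes three sentences. It also leads to the answer to the second. Let $m$ be the sum of the two smallest individual demands. The pessimistic core is nonempty whenever
$$\sum_{i\in N}\min\{d_i,m\}\ \ge\ r. \tag{H}$$
This condition follows from the hypothesis of GLSM and does not involve $d_N$. For $n\ge3$, any individual demands and cap that violate it occur in some production situation with an empty pessimistic core.

Section 2 discusses earlier work and Section 3 outlines the argument. Section 4 fixes the notation. Section 5 passes from permits to profits for an arbitrary rule, and Section 6 treats the $CEA$ rule. Sections 7 and 8 comment on the results. The proofs are in the appendix.

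## 2 Literature review

Our argument draws on work in two areas: (i) linear production games and (ii) the manipulation of rationing rules.

Owen (1975) obtained core allocations of linear production games by valuing each firm's resources at optimal dual prices. Granot (1986) extended the method to resources that are not additive over coalitions. Gutiérrez et al. (2016, Theorem 13) and GLSM (Theorem 7) apply it to a limited external resource. Our Lemma 2 is this same idea. We only subtract the tax from the product prices before dualizing, which makes the sign of the permit price automatic and removes the assumption $d_N>r$. The cores we use are those of Funaki and Yamato (1999). Testing a coalition against outsiders who act alone is the idea behind the $\gamma$-core of Chander and Tulkens (1997), and it also appears in Theorem 11 of GLSM.

Under excess demand, the $CEA$ rule coincides with the uniform rule, whose strategy-proofness is classical (Bénassy, 1982; Sprumont, 1991). The familiar reason is that a rationed agent cannot increase its award. Our proof of incentive compatibility is that argument, and we claim no novelty for it.

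It is also known that claimants cannot gain under $CEA$ by merging, provided that the merged claim is the sum of the original ones. On this type of manipulation, see de Frutos (1999), Moreno-Ternero (2007) and Yin et al. (2025). In the present model a merged claim can exceed that sum. Lemma 4 handles arbitrary merged claims by extending the argument for a rationed agent to groups. We know of no earlier proof of the stability theorem other than that of GLSM.

## 3 Our proposal

The $CEA$ rule meets all claims up to a common level. Suppose that the cap is exhausted and that a group's total award is at least that level. If the group merges, it can receive more only if the level rises. But then no outsider receives less, so the cap would be exceeded.

Condition (H) ensures that every group of two or more firms is in this position, and this gives stability. A single rationed claimant is in the same position, and this gives incentive compatibility.

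The whole proof of stability consists of Lemmas 2 and 4 and the short deduction of Theorem 5. It dispenses with the following ingredients of the original proof:

- the comparison of the grand coalition with all partitions (Proposition 2 of GLSM);
- the auxiliary resource allocation games, and the case analysis of their minimizing partitions (Lemma 10 and Theorem 11);
- the imported merging-proofness property, and the case analysis comparing $d_S$ with $\sum_{i\in S}d_i$ (Proposition 12).

For incentive compatibility, the seven cases in GLSM become two. Corollary 3 and Proposition 7 below are complements and are not used in either proof.

## 4 Preliminaries

### 4.1 Cooperative games with externalities

Let $N=\{1,\dots,n\}$ with $n\ge2$, the case of one firm being trivial. A coalition is a nonempty subset of $N$, and we write $\pi(S)=\sum_{i\in S}\pi_i$. The core $C(v)$ of a characteristic function $v$ consists of the $\pi\in\mathbb R^N$ with $\pi(N)=v(N)$ and $\pi(S)\ge v(S)$ for all coalitions $S$.

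A game in partition function form assigns a worth $V(S|P)$ to each block $S$ of each partition $P$ of $N$. Let $P_S$ be the partition formed by $S$ and the singletons outside it, and put
$$v^-(S)=\min_{P\ni S}V(S|P),\qquad v^+(S)=\max_{P\ni S}V(S|P).$$

A vector $\pi$ is *feasible* if there is a partition $P$ with $\pi(S)\le V(S|P)$ for all $S\in P$. It is *dominated* through $S$ if some feasible $\pi'$ has $\pi'(S)\le v^-(S)$ and $\pi'_i>\pi_i$ for all $i\in S$. The *pessimistic core* $C(V)$ is the set of feasible undominated vectors.

Domination through $S$ clearly requires $\pi(S)<v^-(S)$. This inequality is also sufficient: share the difference within $S$, and give the outsiders low enough payoffs. Hence
$$C(V)=\{\pi\text{ feasible}:\ \pi(S)\ge v^-(S)\text{ for all }S\}\ \supseteq\ C(v^-). \tag{1}$$
Replacing $v^-$ by $v^+$ throughout gives the *optimistic core* $\overline C(V)\supseteq C(v^+)$.

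### 4.2 Bankruptcy problems

A finite set $K$ of claimants presents claims $t\in\mathbb R^K_+$ on an amount $r>0$. A bankruptcy rule $f$ awards each $k\in K$ an amount in $[0,t_k]$, and the awards total $\min\{r,t(K)\}$. In particular, all claims are met when $r$ suffices.

The $CEA$ rule awards $\min\{t_k,\lambda\}$ to claimant $k$, where the *level* $\lambda\ge0$ is any number that gives the required total. A level exists by continuity. The awards do not depend on which level is chosen, because each is nondecreasing in $\lambda$ and their sum is fixed.

### 4.3 The production model

A linear production situation with a limited external resource ($LPP$ situation) has $g$ goods and $q$ resources. Its data are:

1. a nonnegative $q\times g$ input matrix $A$ with at least one strictly positive row, and a vector $a\in\mathbb R^g_{++}$ of permits needed per unit of each good;
2. an endowment $b^i\in\mathbb R^q_+$ for each firm, with every resource held by some firm, where we write $b^S=\sum_{i\in S}b^i$;
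3. a cap $r>0$ and a tax $c>0$ per permit;
4. a price vector $p$ with $p_j>ca_j$ for every good $j$.

A coalition $S$ holding $z\ge0$ permits earns
$$u_S(z)=\max\{p\cdot x-cz:\ Ax\le b^S,\ a\cdot x\le z,\ x\ge0\}.$$
Its *demand* $d_S$ is the least maximizer of $u_S$, which exists because the linear program in $(x,z)$ is feasible and bounded. We write $d_i=d_{\{i\}}$.

Convex combinations of feasible pairs $(x,z)$ are feasible, so $u_S$ is concave. It is therefore nondecreasing on $[0,d_S]$, and so
$$u_S(z')\le u_S(\min\{d_S,z\})\qquad\text{whenever }0\le z'\le z. \tag{2}$$

The only outside result we use is linear programming duality (Schrijver, 1986, Section 7.4): if $x^*$ maximizes $e\cdot x$ subject to $Dx\le\beta$ and $x\ge0$, then some $\eta\ge0$ satisfies $D^{\mathsf T}\eta\ge e$ and $\eta\cdot\beta=e\cdot x^*$.

## 5 Production situations with a bankruptcy rule

**Definition 1** (GLSM). *Fix an $LPP$ situation and a bankruptcy rule $f$. Let $f(S|P)$ be the award of $S\in P$ when the blocks of $P$ claim their demands on the cap $r$. The associated game is*
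$$V^f(S|P)=u_S\big(f(S|P)\big).$$
*Its pessimistic and optimistic characteristic functions are denoted by $v_f^-$ and $v_f^+$.*

Owen's method turns a division of the permits into a division of the profit.

**Lemma 2.** *In every $LPP$ situation there are prices $y\in\mathbb R^q_+$ and $w\ge0$ with the following property. For any rule $f$ and any $h\in\mathbb R^N$ with $h(N)=r$, the payoffs*
$$\pi_i=y\cdot b^i+wh_i \tag{3}$$
*satisfy $\pi(N)=V^f(N|\{N\})$, and $\pi(S)\ge V^f(S|P)$ whenever $h(S)\ge f(S|P)$.*

GLSM state their results for general rules in terms of two resource allocation games. The value $R_f^-(S)$ is the least award $f(S|P)$ among the partitions attaining $v_f^-(S)$, and $R_f^+(S)$ is defined in the same way from $v_f^+(S)$. We do not need these games, but their Theorem 7, Corollary 8 and Theorem 11 are quickly recovered.

**Corollary 3.** *Let $f$ be any bankruptcy rule and suppose that $d_N\ge r$.*

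*(a) If $C(R_f^-)\ne\varnothing$, then $C(V^f)\neq\varnothing$. If $C(R_f^+)\ne\varnothing$, then $\overline C(V^f)\neq\varnothing$.*

*(b) If $h(N)=r$ and $h(S)\ge f(S|P_S)$ for all $S$, then $h\in C(R_f^-)$.*

## 6 Allocation of the permits by the CEA rule

Both parts of the main result rest on the following observation.

**Lemma 4.** *Suppose that the $CEA$ awards $h_k=\min\{t_k,\lambda\}$, $k\in K$, total $r$. Let $T\subseteq K$ be a nonempty group with $h(T)\ge\lambda$. If $T$ is replaced by one claimant with an arbitrary claim, and the other claims are unchanged, then $CEA$ awards this claimant at most $h(T)$.*

### 6.1 Stability

Recall that $m=\min_{i\ne j}(d_i+d_j)$.

**Theorem 5.** *Consider an $LPP$ situation satisfying (H). This includes every situation with $d_i+d_j\ge2r/n$ for all $i\neq j$. Let $h$ be the $CEA$ allocation for the individual demands, and let $\pi$ be given by (3). Then $h(N)=r$, $\pi(N)=V^{CEA}(N|\{N\})$, and every coalition $S$ satisfies*
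$$h(S)\ge CEA(S|P_S)\qquad\text{and}\qquad \pi(S)\ge V^{CEA}(S|P_S).$$
*In particular, $\pi\in C(v^-_{CEA})\subseteq C(V^{CEA})$, so the pessimistic core is nonempty.*

This contains Corollary 13 of GLSM. The next example shows that it covers further cases.

**Example 6.** Let $r=12$ and $(d_1,d_2,d_3)=(3,3,9)$. The hypothesis of GLSM fails, since $m=6<8=2r/n$. Condition (H) holds, since $3+3+6=12$. The $CEA$ allocation is $h=(3,3,6)$, with level $6$, and the pessimistic core is nonempty whatever the demands of the larger coalitions.

No weaker condition on the individual demands and the cap would suffice.

**Proposition 7.** *Let $n\ge3$, and let $r>0$ and $d_1,\dots,d_n\ge0$ violate (H). There is an $LPP$ situation with this cap and these individual demands in which $d_N>r$ and $C(V^{CEA})=\varnothing$.*

### 6.2 Incentive compatibility

Fix any partition $P$, for instance the partition into single firms. In the direct mechanism of GLSM, each $S\in P$ reports a claim in $[0,\infty)$ and the $CEA$ rule is applied to the reports. A claimant $S$ that is awarded $z$ permits earns $u_S(z)$.

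**Theorem 8.** *In every $LPP$ situation this mechanism is incentive compatible: for each $S\in P$, the report $d_S$ maximizes the payoff of $S$, whatever the other claimants report.*

## 7 Managerial implications

An authority that knows the individual demands can compute $r^*=\sum_i\min\{d_i,m\}$. Every cap $r\le r^*$ admits a stable division of the profit, so the authority need not estimate what groups of firms would demand. With the other data fixed, the guarantee survives any later tightening of the cap. For $n\ge3$ and $r>r^*$, the individual demands alone cannot certify stability.

As in GLSM, incentive compatibility refers to the profit that a claimant makes with its own award. Theorem 8 says nothing about claimants who anticipate reselling permits or receiving the payoffs (3).

## 8 Concluding remarks

Stability and incentive compatibility come from the same property of the $CEA$ rule. Once the cap is exhausted, a group that holds at least the common level cannot obtain more by filing a single claim. The hypothesis on the demands serves only to exhaust the cap and to put every pair of firms in that position, and condition (H) says exactly this.

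## 9 Appendix

**Proof of Lemma 2.** Let $x^*$ maximize $(p-ca)\cdot x$ over the nonempty compact set $\{x\ge0: Ax\le b^N,\ a\cdot x\le r\}$. By duality, there are $y\ge0$ and $w\ge0$ with
$$A^{\mathsf T}y+wa\ge p-ca,\qquad y\cdot b^N+wr=(p-ca)\cdot x^*.$$
If $0\le z\le h(S)$ and $x$ attains $u_S(z)$, then
$$u_S(z)\le(p-ca)\cdot x\le y\cdot Ax+w\,(a\cdot x)\le y\cdot b^S+w\,h(S)=\pi(S).$$
Taking $z=f(S|P)$ proves the stated inequality, and in particular $V^f(N|\{N\})\le\pi(N)$. Conversely, by (2),
$$\pi(N)=(p-ca)\cdot x^*\le u_N(a\cdot x^*)\le u_N(\min\{d_N,r\})=V^f(N|\{N\}).\qquad\blacksquare$$

**Proof of Corollary 3.** Since $d_N\ge r$, we have $R_f^\pm(N)=r$.

(a) Take $h\in C(R_f^\pm)$. For each $S$, apply Lemma 2 with the partition that defines $R_f^\pm(S)$. This gives $\pi\in C(v_f^\pm)$, and the claim follows from (1) and its optimistic version.

(b) The awards of $S$ lie in $[0,d_S]$, where $u_S$ is nondecreasing. A partition giving $S$ its least award therefore attains $v_f^-(S)$. Hence $R_f^-(S)\le f(S|P_S)\le h(S)$. ■

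**Proof of Lemma 4.** Suppose that the new claimant receives $z>h(T)$. The new level $\mu$ satisfies $\mu\ge z>\lambda$, so each $k\notin T$ receives $\min\{t_k,\mu\}\ge h_k$. The new awards then total more than $h(T)+h(K\setminus T)=r$, which is impossible. ■

**Proof of Theorem 5.** Number the firms so that $d_1\le\dots\le d_n$, whence $m=d_1+d_2$. If $m\ge2r/n$, then (H) holds, because
$$\sum_{i\in N}\min\{d_i,m\}\ge d_1+(n-1)d_2\ge \frac{nm}{2}\ge r.$$

Now assume (H). By continuity, $\sum_i\min\{d_i,\lambda\}=r$ for some $\lambda\in[0,m]$. Thus $h_i=\min\{d_i,\lambda\}$ and $h(N)=r$.

If $|S|=1$, then $h(S)=CEA(S|P_S)$ by definition. If $S$ contains two distinct firms $i$ and $j$, then
$$h(S)\ge\min\{d_i,\lambda\}+\min\{d_j,\lambda\}\ge\min\{d_i+d_j,\lambda\}=\lambda,$$
so Lemma 4, applied with the claim $d_S$, gives $h(S)\ge CEA(S|P_S)$.

Lemma 2 now yields $\pi(N)=V^{CEA}(N|\{N\})$ and $\pi(S)\ge V^{CEA}(S|P_S)\ge v^-_{CEA}(S)$ for all $S$. Hence $\pi\in C(v^-_{CEA})$, which lies in $C(V^{CEA})$ by (1). ■

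**Proof of Proposition 7.** Order the numbers so that $d_1\le\dots\le d_n$, and fix $M>\max\{r,d_n\}$. Take one good and $n$ resources, with $p=2$ and $c=1$. A unit of the good needs one permit and one unit of every resource. Firm $i$ owns $d_i$ units of resource $i$ and $M$ units of each other resource.

Then $u_S(z)=2\min\{z,\min_k b^S_k\}-z$, so the demand of $S$ is $\min_kb_k^S$. This equals $d_i$ if $S=\{i\}$ and exceeds $r$ if $|S|\ge2$. Moreover $V^{CEA}(S|P)=CEA(S|P)$, so every feasible $\pi$ has $\pi(N)\le r$.

Suppose that $\pi\in C(V^{CEA})$. Since $n\ge3$, the coalition $N\setminus\{i\}$ demands more than $r$, so it receives at least $r-d_i$ in the only partition containing it. By (1), $\pi(N\setminus\{i\})\ge r-d_i$, and therefore $\pi_i\le d_i$. In particular, $\pi_1+\pi_2\le m$.

By (1) again, some partition $P$ containing $\{1,2\}$ awards this pair at most $m$. The pair demands more than $r$, so the cap is exhausted under $P$ and the pair's award equals the level. The level is thus at most $m$.

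Consequently, a singleton $\{i\}\in P$ receives at most $\min\{d_i,m\}$. Any larger block $T$ receives at most $m$, and $m\le\sum_{i\in T}\min\{d_i,m\}$ because any two individual demands total at least $m$. Summing over the blocks gives $r\le\sum_{i\in N}\min\{d_i,m\}$, contrary to the assumption. ■

**Proof of Theorem 8.** Fix the other reports, and let $z=\min\{d_S,\lambda\}$ be the award of $S$ when it reports $d_S$. If $z=d_S$, then $S$ already earns the maximum of $u_S$. Otherwise $z=\lambda<d_S$, and the cap is exhausted because a claim is unmet. Lemma 4, with $T$ consisting of the single claimant $S$, shows that any report yields an award $z'\le z$. By (2), $u_S(z')\le u_S(z)$. ■
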